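\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{A Preconditioned Bundle Approach to High Precision Solutions\\
of the Max-Cut Relaxation under a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the semidefinite Max-Cut relaxation for a cost matrix of order $n$
and norm at most one, and suppose that the optimal dual slack matrix has at
most $h$ eigenvalues below $\gamma\in(0,1]$. We give a randomized bundle
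method that computes a feasible primal-dual pair with gap $\eps$ from
$(h+1/\gamma)/\sqrt\gamma$ matrix vector products, up to a factor
polylogarithmic in $n/\eps$. Neither strict complementarity nor nondegeneracy
is required, and $h$ and $\gamma$ need not be known. If $h$ and $1/\gamma$ are
polylogarithmic, the total work in real arithmetic is nearly linear in the
size of the input. The bundle receives one vector per step and serves both as
cutting model and as low rank preconditioner. For Gaussian cost matrices we
prove that the assumption holds with $h$ and $1/\gamma$ of order $n^{2/5}$,
with probability tending to one. Hence $n^{3/5}$ products suffice for these
instances, up to logarithmic factors, and we show that every algorithm needs a
constant times this number to find a nearly optimal primal matrix.
\end{abstract}

\section{Introduction}

Large scale semidefinite programming offers a choice between two kinds of
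methods. Interior point methods gain digits at a steady rate, but in each step
they form and factorize dense matrices, see \cite{JKLPS} for complexity
bounds. Methods that access the data by matrix vector products reach much
larger sizes, but their general bounds are polynomial in the inverse of the
precision \cite{AK,LP}. The standard test case for both is the Max-Cut
relaxation
\begin{equation}\label{eq:MC}
 \opt(C)=\max\{\ip CX\colon X\succeq0,\ X_{ii}=1\ \forall i\}
 =\min\{\one^\top y\colon S=\Diag(y)-C\succeq0\}.
\end{equation}

The spectral bundle method \cite{HR} combines the two by applying an interior
point method on a small subspace close to the active eigenspace, the kernel of
the optimal slack $S^*$. Helmberg \cite{H} solves these subproblems
iteratively with a preconditioner of the form diagonal plus low rank. His
experiments indicate that the effort is governed by the active eigenspace
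rather than by the size of the model, and he suggests changing the model while
the interior point method is running. The question studied here is whether an
approach of this kind admits a worst case bound for the entire solution
process in which only the lower end of the spectrum of $S^*$ matters.

There is a natural yardstick. Suppose $S^*$ is known, has bounded norm and has
at most $h$ eigenvalues below $\gamma\le1$. Then block Chebyshev iteration
approximates its kernel to high precision with $\tilde O(h/\sqrt\gamma)$
products. Our main result, Theorem~\ref{T:maxcut}, states that under this gap
assumption and for $\|C\|\le1$ the whole problem \eqref{eq:MC} can be solved
to a duality gap of $\eps$, with high probability, by
\begin{equation}\label{eq:bound}
 \tilde O\big((h+1/\gamma)/\sqrt\gamma\big)
\end{equation}
products with $C$. For $h\ge1/\gamma$ this agrees with the yardstick. The
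remaining arithmetic is $n$ times a polynomial in $h$, $1/\gamma$ and
$\ln(n/\eps)$.

The closest earlier results need regularity assumptions, and their rates
contain the associated constants. Ding and Grimmer \cite{DG} prove eventual
linear convergence of spectral bundle methods under strict complementarity.
The local result in \cite{LHXGY} also assumes a unique primal solution. For
smooth minimization over the spectrahedron, Garber \cite{G} obtains a global
linear rate independent of the dimension. It assumes quadratic growth and a
common rank of all solutions, and it depends on their smallest positive
eigenvalue. Low rank preconditioners for interior point methods are analyzed
in \cite{ZL,H}, but one Newton system at a time. We know of no earlier nearly
linear time bound for solving \eqref{eq:MC} to high precision under a gap
assumption alone.

The paper is organized as follows. Section~\ref{S:bundle} introduces the
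bundle $V$, the matrix $H=I+VV^\top$ and the bundle subproblem. The update of
$H$ is a space dilation in the sense of Shor \cite{Sh}, and it is analyzed by
the determinant argument of online regression \cite{AW}. Each new vector is
split into a part predicted by the bundle and a residual. The subproblem
treats the first by matrix entropy \cite{TRW} and the second by diagonal
weights as in \cite{DHS}. The resulting Theorem~\ref{T:regret} is the main new
step. It leaves one error term, a quadratic form in the residuals, and
Lemma~\ref{L:bundle} bounds the sum of these forms in the Loewner order.

Section~\ref{S:method} generates the new vectors by sampling from the gradient
of a barrier function. Inverse power barriers are analyzed in \cite{ALO}, and
rank one samples are used for low precision in \cite{CDST}. Evaluating the
gradient after averaging is the device of \cite{Cu}. The error term is added
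to the slack matrix temporarily, in a spirit related to area convexity
\cite{She}. Theorem~\ref{T:core} establishes \eqref{eq:bound} for a
feasibility problem in which the diagonal ranges over an arbitrary bounded
convex set.

Section~\ref{S:maxcut} derives the main result and then turns to Gaussian cost
matrices, the analogue of the random graphs tested in \cite{H}. For these,
Esfandiari and Hajiaghayi \cite{EH} proved that the active eigenspace has
dimension of order $n^{2/5}$, as predicted by Hastings \cite{Ha}.
Theorem~\ref{T:gauss} supplies the required gap. Thus $\tilde O(n^{3/5})$
products suffice, far fewer than the $n$ that reveal the matrix.
Theorem~\ref{T:lower} gives the matching lower bound. Section~\ref{S:concl}
discusses the limitations.

\textbf{Notation.} $\Sym^n$ denotes the symmetric matrices of order $n$, with
trace inner product $\ip\cdot\cdot$ and Loewner order $\succeq$. The norm
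$\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.
Scalar functions act on symmetric matrices through the eigenvalues. The symbol
$\tilde O$ hides a fixed power of $\ln(n/\eps)$. Operation counts refer to
exact real arithmetic with square roots and Gaussian random numbers. From
\cite{Bh} we use the Golden--Thompson inequality
$\tr e^{A+B}\le\tr(e^Ae^B)$ and the Lieb--Thirring inequality
$\tr(A^{1/2}BA^{1/2})^p\le\tr(A^pB^p)$ for $A,B\succeq0$ and $p\in\mathbb N$.

\section{The Bundle, its Preconditioner and the Subproblem}\label{S:bundle}

Let $M\in\Sym^n$ be given by a multiplication oracle and let
$\U\subset\R^n$ be a known compact convex set such that
\[
 Z(u)=M+\Diag(u)\quad\text{satisfies}\quad\|Z(u)\|\le1
 \quad\text{for all }u\in\U.
\]
Given $h\in\{0,\dots,n\}$, $\gamma\in(0,1]$ and $\eps\in(0,\frac12]$, we look
for $u\in\U$ with $Z(u)\succeq-2\eps I$ under the following assumption.
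\begin{quote}
(G) For some $u^*\in\U$ the matrix $Z^*=Z(u^*)$ satisfies $Z^*\succeq\eps I$
and has at most $h$ eigenvalues below $\gamma$.
\end{quote}
The margin is no real restriction, since $Z$ may be shifted and rescaled and
$\eps$ enters only through its logarithm. The parameters are
\begin{equation}\label{eq:par}
 L=\Big\lceil c_0\ln\frac n{\gamma\eps}\Big\rceil,\quad k=h+\frac1\gamma,\quad
 \tau=\frac\gamma{24},\quad\mu=e^{-L/3},\quad\theta=\frac1{L^6k},\quad
 T=\lceil L^7k\rceil .
\end{equation}
If the absolute constant $c_0$ is large enough, $L$ exceeds any prescribed
constant and $e^L$ exceeds any prescribed power of $nT/(\gamma\eps)$. This
will be used finitely often without further mention.

A \emph{bundle} is a matrix $V_t=[v_1,\dots,v_t]\in\R^{n\times t}$ with
$t\le T$. Put $H_t=I+V_tV_t^\top$ and $K_t=H_t^{-1}$, so that
$I=K_0\succeq K_1\succeq\dots\succ0$. Each column is split with respect to its
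predecessors,
\[
 v_t=w_t+r_t,\qquad r_t=K_{t-1}v_t,\qquad w_t=V_{t-1}a_t,\qquad
 a_t=V_{t-1}^\top r_t .
\]
Its \emph{leverage} is $\ell_t=v_t^\top K_{t-1}v_t=\|r_t\|^2+\|a_t\|^2$. The
row weights $\omega_{t,i}$ and the diagonal matrix $D_t$ are defined by
\[
 \omega_{t,i}=\mu+\sum_{j\le t}v_{j,i}^2,\qquad
 (D_t)_{ii}=\frac{(v_{t,i}+w_{t,i})^2}{\omega_{t,i}} .
\]
Call $V_t$ \emph{admissible} if $\ell_j\le2/L^2$ for all $j\le t$ and
$\|V_t\|_F^2\le3/\mu$. In this case, using Cauchy--Schwarz for the first
inequality,
\begin{equation}\label{eq:adm}
 w_{j,i}^2\le\|a_j\|^2\omega_{j-1,i}\le\tfrac12\omega_{j-1,i}
 \qquad\text{and}\qquad\ln(1+\|V_t\|_F^2/\mu)\le L .
\end{equation}
Finally, write $\Gamma_t=\ip{Z^*}{V_tV_t^\top}$. The number $h$ enters the
analysis only through part (c) of the next lemma.

\begin{lemma}\label{L:bundle}
An admissible bundle $V_t$ satisfies
\begin{enumerate}
\item[(a)] $\sum_{j\le t}r_jr_j^\top\preceq2V_tV_t^\top$ and
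 $\sum_{j\le t}w_jw_j^\top\preceq6V_tV_t^\top$,
\item[(b)] $D_l\preceq2I$ and
 $\sum_{j=l}^tK_{j-1}D_jK_{j-1}\preceq12L^3K_{l-1}$ for $1\le l\le t$,
\item[(c)] $\sum_{j\le t}\ell_j\le2\Gamma_t/\gamma+2hL$, if (G) holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $e_j$ be the $j$-th unit vector of $\R^t$, pad $a_j$ with zeros and
put $b_j=e_j-a_j$, so that $r_j=V_tb_j$. The vector $(r_j,b_j)\in\R^{n+t}$ is
a linear combination of $(v_1,e_1),\dots,(v_j,e_j)$. It is orthogonal to the
first $j-1$ of these because $V_{j-1}^\top r_j=a_j$. Hence the vectors
$(r_j,b_j)$ are pairwise orthogonal, with squared norms $1+\ell_j\le2$. This
gives $\sum_jb_jb_j^\top\preceq2I$ and the first claim. The second follows
from $w_jw_j^\top\preceq2v_jv_j^\top+2r_jr_j^\top$.

(b) The bound $D_l\preceq2I$ follows from \eqref{eq:adm}. Fix $i$ and put
$\tilde\omega_j=\mu+\frac1{12}\sum_{j'\le j}(v_{j',i}+w_{j',i})^2$. Since
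$(v+w)^2=(2v-r)^2\le8v^2+2r^2$, part (a) for $V_j$ shows
$\tilde\omega_j\le\omega_{j,i}$. Therefore
\[
 \sum_j(D_j)_{ii}\le12\sum_j\frac{\tilde\omega_j-\tilde\omega_{j-1}}
 {\tilde\omega_j}\le12\ln\frac{\tilde\omega_t}\mu\le12L .
\]
It remains to prove, for all $x\in\R^n$,
\begin{equation}\label{eq:max}
 \sum_i\max_{l-1\le j\le t}(K_jx)_i^2\le L^2\,x^\top K_{l-1}x .
\end{equation}
We use the dyadic argument of Rademacher and Menshov. For each length
$1,2,4,\ldots\le T$ cut $\{l,\dots,t\}$ from the left into blocks of this
length, discarding a remainder. For a block $J=\{j+1,\dots,j'\}$ put
$\Delta_J=K_j-K_{j'}$. Every $K_j$ in \eqref{eq:max} equals $K_{l-1}$ minus at
most one $\Delta_J$ of each length, and there are at most $L-1$ lengths. By
Cauchy--Schwarz the left side of \eqref{eq:max} is at most
$L(\|K_{l-1}x\|^2+\sum_J\|\Delta_Jx\|^2)$. Now $K_{l-1}^2\preceq K_{l-1}$ and
$\Delta_J^2\preceq\Delta_J$, and the $\Delta_J$ of one length sum to at most
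$K_{l-1}$. This proves \eqref{eq:max}.

(c) Let $Q=\min\{Z^*/\gamma,1\}$. Then $Q\preceq I$ and
$-\ln\det Q\le h\ln\frac1\eps\le hL$, so
\[
 \tfrac12\sum_j\ell_j\le\sum_j\ln(1+\ell_j)=\ln\det H_t
 \le\tr(QH_t)-n-\ln\det Q\le\Gamma_t/\gamma+hL .\qedhere
\]
\end{proof}

The cutting model associated with $V_t$ is the compact convex set
\[
 \U_t=\{u\in\U\colon V_t^\top(Z(u)-Z(u)^2)V_t\succeq0\}.
\]
These sets are nested, and they contain $u^*$ because
$0\preceq Z^*\preceq I$. The quadratic term limits how indefinite $Z=Z(u)$ can
be for $u\in\U_t$. Write $x=x'+x''$ with $x'$ in the range of $V_t$ and $x''$
orthogonal to it. Then
$x^\top Zx\ge\|Zx'\|^2-2\|Zx'\|\|x''\|-\|x''\|^2\ge-2\|x''\|^2$. Since
$\|x''\|^2\le x^\top K_tx$, we obtain
\begin{equation}\label{eq:model}
 Z(u)\succeq-2K_t\qquad\text{for }u\in\U_t .
\end{equation}
Let $\psi(x)=(x+\mu)\ln(1+x/\mu)-x$. On $[0,\infty)$ this function is convex
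and increasing, with $0\le\psi(x)\le x\ln(1+x/\mu)$. The \emph{bundle
subproblem} is to maximize over $\U_t$ the strongly concave function
\begin{equation}\label{eq:sub}
 F_t(u)=\sum_{j\le t}\Big(v_j^\top Zv_j-\tfrac1{24}w_j^\top Zw_j\Big)
 -\tfrac18\big(\|ZV_t\|_F^2+\mu\|Z\|_F^2\big)
 -\tfrac1{8L}\tr\psi(V_t^\top ZV_t)+\tfrac\mu4\ip M{\Diag(u)},
\end{equation}
where $Z=Z(u)$. The last term cancels the dependence of $\|Z\|_F^2$ on the
diagonal of $M$. Up to an additive constant, the subproblem therefore depends
on $M$ only through $MV_t$.

Denote by $u_t^\circ$ the maximizer of $F_{t-1}$ over $\U_{t-1}$ and put
$Z_t=Z(u_t^\circ)$. This matrix is fixed before $v_t$ is known. Nevertheless,
up to the error term mentioned in the introduction, the matrices $Z_t$ are at
least half as positive on the new vectors as $Z^*$ is.

\begin{theorem}\label{T:regret}
If (G) holds, every admissible bundle $V_t$ satisfies
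\[
 \sum_{j\le t}\big(v_j^\top Z_jv_j+8\,r_j^\top D_jr_j\big)
 \ge\tfrac12\Gamma_t-\tau .
\]
\end{theorem}
\begin{proof}
Let $F_j^*$ be the maximum of $F_j$ over $\U_j$. We first show
\begin{equation}\label{eq:inc}
 F_j^*\le F_{j-1}^*+v_j^\top Z_jv_j+8\,r_j^\top D_jr_j+\mu .
\end{equation}
Drop the index $j$ from $v,w,r,a$. Take $u\in\U_j$ and put $Z=Z(u)$ and
$x=u-u_j^\circ$, so that $\|x\|_\infty\le2$. Let
$G=V_{j-1}^\top ZV_{j-1}+\mu I$ and $G'=V_{j-1}^\top Z_jV_{j-1}+\mu I$. Both
are positive definite. Let $\mathcal D(G,G')=\tr(G\ln G-G\ln G'-G+G')\ge0$ be
their relative entropy. First order optimality of $u_j^\circ$ on
$\U_{j-1}\supseteq\U_j$ gives
\begin{equation}\label{eq:breg}
 F_{j-1}(u)\le F_{j-1}^*-\tfrac18\sum_i\omega_{j-1,i}x_i^2
 -\tfrac1{8L}\mathcal D(G,G').
\end{equation}
Appending a column does not decrease $\|ZV\|_F^2$. By interlacing it does not
decrease $\tr\psi(V^\top ZV)$ either. Hence
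\begin{equation}\label{eq:split}
 F_j(u)-F_{j-1}(u)\le v^\top Zv-\tfrac1{24}w^\top Zw
 =v^\top Z_jv+\sum_ix_i(v_i^2-w_i^2)
 +\big[\tfrac{23}{24}w^\top Zw-w^\top Z_jw\big].
\end{equation}

The bracket is absorbed by the relative entropy. For symmetric $\Theta$, the
inequality $\mathcal D(G,\exp(\ln G'+\Theta))\ge0$ and Golden--Thompson yield
$\ip G\Theta-\mathcal D(G,G')\le\ip{G'}{e^\Theta-I}$. Choose
$\Theta=\frac{23}{24}\,8L\,aa^\top$. Then $\|\Theta\|\le16/L\le\frac1{23}$, so
$e^\Theta-I\preceq\frac{24}{23}\Theta$, and
$\frac{23}{24}a^\top Ga-\frac1{8L}\mathcal D(G,G')\le a^\top G'a$. Since
$w=V_{j-1}a$ and $\|a\|\le1$, the bracket is at most
$\frac1{8L}\mathcal D(G,G')+\mu$.

The sum in \eqref{eq:split} is treated by coordinates. We claim
\[
 x_i(v_i^2-w_i^2)-\tfrac18\omega_{j-1,i}x_i^2
 \le8\frac{(v_i^2-w_i^2)^2}{\omega_{j,i}}=8(D_j)_{ii}r_i^2 .
\]
If $v_i^2\le\omega_{j-1,i}$, maximizing over $x_i\in\R$ bounds the left side
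by $2(v_i^2-w_i^2)^2/\omega_{j-1,i}$, and $\omega_{j,i}\le2\omega_{j-1,i}$.
Otherwise \eqref{eq:adm} gives
$v_i^2-w_i^2\ge\frac12v_i^2\ge\frac14\omega_{j,i}$, and the claim follows from
$x_i\le2$. Adding \eqref{eq:breg} and \eqref{eq:split} proves \eqref{eq:inc}.

It remains to compare $F_t^*$ with $F_0^*$. Translating $\U$ and adjusting $M$
by a known diagonal matrix, we may arrange from the outset that $0\in\U$, and
we do so in the algorithm. Then $\|u\|_\infty\le2$ on $\U$ and
$F_0(u)=F_0^*-\frac\mu8\|u\|^2\ge F_0^*-\mu n$. For $u^*$,
Lemma~\ref{L:bundle}(a), the relation $(Z^*)^2\preceq Z^*$ and \eqref{eq:adm}
give
\[
 F_t^*\ge F_t(u^*)\ge F_0(u^*)+\big(1-\tfrac14-\tfrac18-\tfrac18\big)\Gamma_t
 \ge F_0^*-\mu n+\tfrac12\Gamma_t .
\]
Sum \eqref{eq:inc} over $j$ and use $\mu(n+T)\le\tau$.
\end{proof}

As in this proof, the normalization $0\in\U$ is part of the definition of
\eqref{eq:sub}. Its only role is to fix the center of the small proximal term
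$\frac\mu8\|u\|^2$.

\section{An Interior Point Iteration with One New Column per Step}
\label{S:method}

The method maintains a lower estimate $A$ of the current slack matrix and
tries to preserve $A\succeq\tau K_t$. This relation implies feasibility, and
it makes the bundle a good preconditioner for $A$. New columns are drawn from
the directions in which it is almost violated.

\subsection{The Barrier and Samples from its Gradient}

Put $p=2L-1$. For $A,K\succ0$ let
\[
 B=\tau^{-1}K^{-\frac12}AK^{-\frac12},\qquad\Psi(A,K)=\tr B^{-p},\qquad
 Y(A,K)=K^{-\frac12}B^{-p-1}K^{-\frac12}.
\]
The function $\Psi$ is convex in $A$ with gradient $-\frac p\tau Y$, and it is
nondecreasing in $K$. Moreover $\Psi(A,K)\le1$ implies $A\succeq\tau K$.

\begin{lemma}\label{L:barrier}
Let $\Psi(A,K)\le1$ and $Z\succeq-2K$, and put
$A'=(A+\theta Z-\theta\tau K)/(1+\theta)$. Then $A'\succeq\frac\tau2K$, the
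matrix $Y=Y(A',K)$ satisfies $\ip YK\le2$, and for
$0\preceq N\preceq32LK$,
\[
 \Psi(A'+\theta N,K)\le\Psi(A,K)
 -\frac{p\theta}\tau\ip Y{Z-3\tau K+\tfrac12N}+n2^{-p}.
\]
\end{lemma}
\begin{proof}
From $K\preceq A/\tau$ we get
$A'\succeq(1-4\theta/\tau)A\succeq(1-\frac1{2(p+1)})A\succeq\frac\tau2K$. Let
$B$ belong to $(A',K)$. Then
$\ip YK=\tr B^{-p-1}\le(1-\frac1{2(p+1)})^{-p-1}\Psi(A,K)\le2$.

Since $A'-A=\theta(Z-\tau K-A')$, the gradient inequality at $A'$ reads
\[
 \Psi(A',K)\le\Psi(A,K)-\frac{p\theta}\tau\ip Y{Z-\tau K-A'} .
\]
The scalar bound $b^{-p}\le2b^{-p-1}+2^{-p}$ gives
$\ip Y{A'}=\tau\tr B^{-p}\le2\tau\ip YK+\tau n2^{-p}$. As $p\theta\le1$, this
settles the case $N=0$.

In general put
$\tilde N=\frac\theta\tau B^{-\frac12}K^{-\frac12}NK^{-\frac12}B^{-\frac12}$.
Then $0\preceq\tilde N\preceq\frac{64L\theta}\tau I\preceq\frac1pI$, so
$(I+\tilde N)^{-p}\preceq I-\frac p2\tilde N$. By Lieb--Thirring,
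\[
 \Psi(A'+\theta N,K)=\tr\big(B^{-\frac12}(I+\tilde N)^{-1}B^{-\frac12}\big)^p
 \le\tr\big(B^{-p}(I+\tilde N)^{-p}\big)
 \le\Psi(A',K)-\frac{p\theta}{2\tau}\ip YN .\qedhere
\]
\end{proof}

Sampling with covariance $Y$ requires solving systems with a badly conditioned
matrix. Deflation \cite{Ni} by the bundle removes the small eigenvalues.

\begin{lemma}\label{L:sample}
Let $K=(I+VV^\top)^{-1}$ with $\|V\|_F^2\le1/\mu$, let
$\frac\tau2K\preceq A\preceq5I$, and let $AV$ be known. Then
$O(L^3/\sqrt\gamma)$ products with $A$ suffice to draw a vector whose law is
within total variation distance $e^{-L}$ of $\mathcal N(0,Y(A,K))$.
\end{lemma}
\begin{proof}
For independent standard Gaussian vectors $g,g'$, the vector
$(\tau A^{-1}K)^L(g+Vg')$ has covariance $Y(A,K)$. Let the columns of $P$ be
an orthonormal basis of the range of $V$ and put
\begin{equation}\label{eq:schur}
 J=I-P(P^\top AP)^{-1}P^\top A,\qquad\Sigma=AJ .
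\end{equation}
Block elimination gives $A^{-1}=P(P^\top AP)^{-1}P^\top+J\Sigma^\dagger
J^\top$. For $x$ with $P^\top x=0$, the value
$x^\top\Sigma x=\min_c(x+Pc)^\top A(x+Pc)$ lies between $\frac\tau2\|x\|^2$
and $5\|x\|^2$. On this subspace a Chebyshev polynomial in $\Sigma$ of degree
$O(L^2/\sqrt\gamma)$ approximates $\Sigma^\dagger$ with relative error
$e^{-3L^2}$. Each product with $\Sigma$ costs one product with $A$.

Use the resulting symmetric approximation of $A^{-1}$ in all $L$ solves. The
sample is then Gaussian with covariance
$K^{-\frac12}\tilde B^{-2L}K^{-\frac12}$, where
$\|\tilde B^{-1}-B^{-1}\|\le2e^{-3L^2}$. The spectrum of $B^{-1}$ lies in
$[e^{-L},2]$. Hence the two covariances agree in the Loewner order up to a
factor $1\pm e^{-2L}$, and the total variation distance is
$O(\sqrt n\,e^{-2L})$.
\end{proof}

\subsection{The Algorithm and its Analysis}

\begin{algorithm}[Preconditioned bundle iteration]\label{alg}\rm\quad\\
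\textbf{Input:} an oracle for $M$, the set $\U$, and $h,\gamma,\eps$.\\
\textbf{Output:} $\bar u_T\in\U$ and the bundle $V_T$.\\
Start with $A_0=I$, an empty bundle and any $\bar u_0\in\U$. For
$t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Find $u_t\in\U$ with $\|u_t-u_t^\circ\|_\infty\le\eps$ and set
 $\bar u_t=(\bar u_{t-1}+\theta u_t)/(1+\theta)$.
\item Set
 $A_t'=\big(A_{t-1}+\theta(Z(u_t)+\eps I)-\theta\tau K_{t-1}\big)/(1+\theta)$.
\item Draw $v_t$ from $\mathcal N(0,L^{-3}Y(A_t',K_{t-1}))$ as in
 Lemma~\ref{L:sample}, append it to the bundle and store $Mv_t$.
\item Set $A_t=A_t'+\theta N_t$ with $N_t=16L\,K_{t-1}D_tK_{t-1}$.
\end{enumerate}
Abort if $\|V_t\|_F^2>1/\mu$ or if some step is not defined.
\end{algorithm}

The matrix $A_t$ is never formed. It is a combination of $M$, a diagonal
matrix and the matrices $K_j$ and $N_j$. A product with it costs one call to
the oracle and $nT^{O(1)}$ operations, and $A_t'V_{t-1}$ is available without
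any call. The artificial term $N_t$ pays for the error term of
Theorem~\ref{T:regret}. It is paid back by subtracting $\tau K_{t-1}$ in
step~2.

\begin{theorem}\label{T:core}
Algorithm~\ref{alg} uses $O(L^{10}(h+1/\gamma)/\sqrt\gamma)$ products with
$M$ and, apart from step~1, $nT^{O(1)}$ further operations. If (G) holds, then
with probability at least $\frac12$ it does not abort and
\[
 Z(\bar u_T)+2\eps I\succeq\tau(I+V_TV_T^\top)^{-1}.
\]
\end{theorem}
\begin{proof}
The counts follow from Lemma~\ref{L:sample} and the remarks above. Write
$Y_t=Y(A_t',K_{t-1})$.

\emph{A modified process.} For the analysis let step~3 draw an exact Gaussian
sample $\hat v$. Call it good if each of the $n+1$ forms
$\hat v^\top K_{t-1}\hat v$ and $(K_{t-1}\hat v)_i^2$ is at most $L$ times its
expectation given the past. Put $v_t=\hat v$ if the sample is good and $v_t=0$
otherwise. A nonzero positive semidefinite Gaussian quadratic form $q$
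satisfies $\E\exp(q/(4\E q))\le\sqrt2$, so a sample is bad with probability at
most $2(n+1)e^{-L/4}$.

Put $\Psi_t=\Psi(A_t,K_t)$ and note $\Psi_0=n\tau^p\le n2^{-p}$. Let $s$ be
the first $t$ with $\Psi_t>1$, $\|V_t\|_F^2>1/\mu$ or $t=T$. For $t\le s$ we
have $Z(u_t)+\eps I\succeq Z_t\succeq-2K_{t-1}$ by \eqref{eq:model}. Thus
Lemma~\ref{L:barrier} applies and yields $\ell_t\le2/L^2$. Also
$\|v_t\|^2\le\ell_t\|H_{t-1}\|\le2/\mu$, so $V_s$ is admissible.

\emph{The matrix $A_t$ is a lower estimate.} With $\rho=1/(1+\theta)$ the
recursions give
\[
 A_t-Z(\bar u_t)=\rho^t(I-Z(\bar u_0))+(1-\rho^t)\eps I
 +\theta\sum_{j\le t}\rho^{t-j}(N_j-\rho\tau K_{j-1}).
\]
Insert $\rho^{t-j}=\rho^t+\theta\rho\sum_{l=1}^j\rho^{t-l}$ and use
Lemma~\ref{L:bundle}(b). For $t\le s$ this shows
\[
 \sum_{j\le t}\rho^{t-j}N_j\preceq192L^4\Big(\rho^tI
 +\theta\rho\sum_{l\le t}\rho^{t-l}K_{l-1}\Big).
\]
Because $192L^4\theta\le\tau$, it follows that
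\begin{equation}\label{eq:dom}
 A_t\preceq Z(\bar u_t)+(\eps+3\rho^t)I\preceq5I\qquad(t\le s).
\end{equation}
In particular $\frac\tau2K_{t-1}\preceq A_t'\preceq5I$ for $t\le s$. By
Lemma~\ref{L:sample} the algorithm and the modified process can be coupled so
that they agree up to time $s$ with probability at least $\frac34$.

\emph{The barrier stays small.} Apply Lemma~\ref{L:barrier} with
$N=N_t\preceq32LK_{t-1}$ and use $K_t\preceq K_{t-1}$. With
$Q_t=Z_t-3\tau K_{t-1}$ we obtain
\begin{equation}\label{eq:step}
 \Psi_t\le\Psi_{t-1}-\frac{p\theta}\tau\ip{Y_t}{Q_t+\tfrac12N_t}+n2^{-p}
 \qquad(t\le s).
\end{equation}
The definition of good samples ensures
$L^{-3}\ip{Y_t}{\frac12N_t}\ge8r_t^\top D_tr_t$. The matrices $Y_t$, $Q_t$ and
the event $t\le s$ are determined before $\hat v$ is drawn. Since
$Q_t\succeq-3K_{t-1}$, the expectation $\E_t$ given the past satisfies
\[
 L^{-3}\ip{Y_t}{Q_t}\ge\E_t\,v_t^\top Q_tv_t
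 -3\,\E_t[\hat v^\top K_{t-1}\hat v;\ \hat v\text{ bad}]
 \ge\E_t\,v_t^\top Q_tv_t-\tau/T .
\]
The last step uses Cauchy--Schwarz and the bound on the probability of a bad
sample. Now Theorem~\ref{T:regret}, Lemma~\ref{L:bundle}(c) and
$\tau=\gamma/24$ give
\begin{align*}
 L^{-3}\,\E\sum_{t\le s}\ip{Y_t}{Q_t+\tfrac12N_t}
 &\ge\E\sum_{t\le s}\big(v_t^\top Z_tv_t+8r_t^\top D_tr_t-3\tau\ell_t\big)
 -\tau\\
 &\ge\tfrac14\E\,\Gamma_s-\tau(6hL+2).
\end{align*}
Summing \eqref{eq:step} therefore yields
\[
 \E\Big[\Psi_s+\frac{p\theta L^3}{4\tau}\Gamma_s\Big]
 \le(T+1)n2^{-p}+p\theta L^3(6hL+2)\le\frac{17}L .
\]
Both terms on the left are nonnegative. If $\|V_s\|_F^2>1/\mu$, then
$\Gamma_s\ge\eps/\mu\ge T$ and the second term exceeds one. By Markov's
inequality, with probability at least $\frac34$ we have $s=T$, $\Psi_T\le1$
and $\|V_T\|_F^2\le1/\mu$. In this case $A_T\succeq\tau K_T$, and the claim
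follows from \eqref{eq:dom} and $3\rho^T\le\eps$.
\end{proof}

\section{The Max-Cut Relaxation}\label{S:maxcut}

\subsection{General Cost Matrices}

The dual variables of \eqref{eq:MC} need not be bounded by a constant multiple
of $\|C\|$. We therefore work with their reciprocals, in the spirit of
Nesterov's reformulation \cite{Ne}.

\begin{theorem}\label{T:maxcut}
There is a randomized algorithm with the following property. Its input is
$\eps\in(0,\frac12]$ and a multiplication oracle for $C\in\Sym^n$ with
$\|C\|\le1$. Suppose that an optimal slack $S^*$ of \eqref{eq:MC} has at most
$h$ eigenvalues below $\gamma\in(0,1]$, and put
$\chi=(h+1/\gamma)/\sqrt\gamma$. Then, with probability at least $1-1/n$, the
algorithm returns a feasible $y$ and a factor $R$ of a feasible $X=RR^\top$
with
\[
 \one^\top y-\ip CX\le\eps
\]
after $\tilde O(\chi)$ products with $C$ and $n(\chi\ln(n/\eps))^{O(1)}$
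further operations.
\end{theorem}
\begin{proof}
The pair $(h,\gamma)=(n,1)$ is always valid, so we may assume $\chi\le n+1$.
Suppose first that $h$ and $\gamma$ are known. Put $\delta=c\gamma\eps/n$ for
a small absolute constant $c>0$.

\emph{Reduction.} A truncated geometric series for $(3I+C)^{-1}$ provides a
polynomial $M$ in $C$ of degree $O(\ln\frac1\delta)$ such that
$\hat C=M^{-1}$ satisfies $\|\hat C-C-3I\|\le\delta$. In particular
$\frac32I\preceq\hat C\preceq5I$. It suffices to solve \eqref{eq:MC} for
$\hat C$ with gap $O(n\delta/\gamma)$, because subtracting $3-\delta$ from all
dual variables then gives a pair for $C$ with gap at most $\eps$.

Write $f^*=\opt(\hat C)$ and, with $d=-u$, let $Z[d]=M-\Diag(d)$. For $d>0$
the relation $Z[d]\succeq0$ is equivalent to $\Diag(d)^{-1}\succeq\hat C$. For
a level $\lambda\in[n,6n]$ let $d$ range over the compact convex set
\[
 \mathcal L_\lambda=\Big\{d\in(0,1]^n\colon\sum_i1/d_i\le\lambda\Big\},
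\]
on which $\|Z[d]\|\le1$. Let $y^*$ belong to $S^*$ and put
$d_i^*=1/(y_i^*+3+2\delta)$. Then
$\hat S=\Diag(d^*)^{-1}-\hat C\succeq S^*+\delta I$ and
$\sum_i1/d_i^*\le f^*+3n\delta$. The identity
\[
 Z[d^*]=\hat C^{-\frac12}\big(I-(I+\hat C^{-\frac12}\hat S\hat
 C^{-\frac12})^{-1}\big)\hat C^{-\frac12}
\]
shows that the $j$-th smallest eigenvalue of $Z[d^*]$ is at least
$\frac1{30}\min\{1,\sigma_j\}$, where $\sigma_j$ is that of $\hat S$. So for
$\lambda\ge f^*+4n\delta$, assumption (G) holds with $h$, $\gamma/30$ and
$\eps'=\delta/(144n)$. The parameters \eqref{eq:par} now refer to these
values.

\emph{Subproblems.} Let $\lambda\ge f^*+4n\delta$ and let $P$ be an
orthonormal basis of the current bundle. Dualize the constraints
$P^\top(Z-Z^2)P\succeq0$ and $\sum_i1/d_i\le\lambda$. Express the entropy term
of \eqref{eq:sub} by
\[
 \tr\psi(G)=\max_{0\preceq\Theta\preceq LI}
 \ip\Theta G-\mu\tr(e^\Theta-I-\Theta),
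\]
which is valid at all feasible points by \eqref{eq:adm}. Row $i$ of $ZP$
depends on $d_i$ only. Hence the Lagrangian is a sum of $n$ univariate
functions on $[1/\lambda,1]$, each strongly concave with modulus $\mu/4$.

The dual function has $O(T^2)$ variables. It can be evaluated, together with
a subgradient, to any precision $e^{-O(L)}$ by $n$ bisections, that is, in
$nT^{O(1)}$ operations. The point $d^*$ satisfies both constraints with margin
$\delta/90$, so optimal multipliers have norm $e^{O(L)}$. The ellipsoid method
\cite{GLS} thus minimizes the dual function up to $\mu\eps'^2/128$ in
$nT^{O(1)}$ operations. By strong concavity the computed maximizer $d$ of the
Lagrangian is within $\eps'/2$ of the solution of the subproblem. The point
with coordinates $\min\{d_i+\eps'/2,1\}$ lies in $\mathcal L_\lambda$ and
serves in step~1. For other levels we abort once this budget is exceeded.

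\emph{Verification and search.} Given an output $\bar d$ with final basis
$P$, put $d=\bar d-2\eps'\one$. Since $\bar d_i\ge1/(6n)$, we have $d>0$ and
$\sum_i1/d_i\le\lambda+n\delta$. Reject unless $P^\top Z[d]P\succ0$. Otherwise
let $\Sigma\preceq I$ be the Schur complement \eqref{eq:schur} of $Z[d]$,
acting on the kernel of $P^\top$. Take a Chebyshev polynomial $\pi$ of degree
$O(L/\sqrt\gamma)$ with $|\pi|\le e^{-L}$ on $[\tau,1]$ and $|\pi|\ge1$ on
$(-\infty,\frac\tau2]$. Accept if $\|\pi(\Sigma)g\|\le e^{-L}\|g\|$ for a
standard Gaussian $g$ in this kernel. An output as in Theorem~\ref{T:core} is
always accepted. One that violates
\begin{equation}\label{eq:cert}
 Z[d]\succeq\tfrac\tau2(I-PP^\top)
\end{equation}
is accepted with probability $O(\sqrt n\,e^{-L})$. Bisection on $\lambda$ with
$L$ independent runs per level therefore finds $d$ and $P$ with
\eqref{eq:cert} and $\sum_i1/d_i\le f^*+6n\delta$, except with probability
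$e^{-L/2}$. The vector with entries $y_i=1/d_i$ is dual feasible for $\hat C$.

\emph{The primal matrix.} Consider the Nystr\"om approximation
$C_P=P(P^\top MP)^{-1}P^\top$ of $\hat C$. For all $x$,
\[
 x^\top(\hat C-C_P)x=\min_z(\hat Cx-Pz)^\top M(\hat Cx-Pz).
\]
Together with $M\preceq I$ and \eqref{eq:cert} this gives
\[
 0\preceq\hat C-C_P\preceq\hat C(I-PP^\top)\hat C
 \preceq\tfrac2\tau\hat CZ[d]\hat C\preceq\tfrac2\tau(\Diag(y)-\hat C).
\]
The last step follows from
$(\Diag(y)-\hat C)\Diag(d)(\Diag(y)-\hat C)\succeq0$. Taking the inner product
with an optimal matrix for $\hat C$ shows $\opt(C_P)\ge f^*-12n\delta/\tau$.
Since $C_P\preceq\hat C$, it suffices to solve the primal problem for $C_P$ up
to $n\delta$.

Write $C_P=BB^\top$, where $B$ has rows $b_i^\top$ and at most $T$ columns.
From $\|B^\top R\|_F=\max_{\|E\|_F=1}\ip{BE}R$ we obtain
\[
 \sqrt{\opt(C_P)}=\max\Big\{\sum_i\sqrt{b_i^\top Ub_i}\colon
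 U\succeq0,\ \tr U=1\Big\}.
\]
The ellipsoid method solves this concave problem to the required precision in
$nT^{O(1)}$ operations. For $U=EE^\top$, normalizing the rows of $BE$ gives
$R$, where zero rows are replaced by any unit vector.

\emph{Unknown parameters.} Try all pairs in which $1/\gamma$ is a power of two
and $h\le n$ is a power of two or $n$, in the order of increasing $\chi$. Stop
as soon as an accepted $y$ and the computed $R$ have gap at most $\eps$. The
verification does not rely on (G). A valid pair with value $O(\chi)$ is
reached after $O(\ln^2(2n))$ trials.
\end{proof}

If $C$ is given by its $m$ nonzero entries and $h$ and $1/\gamma$ are
polylogarithmic in $n$, the total work is $\tilde O(m+n)$.

\subsection{Gaussian Cost Matrices}

Let $W\in\Sym^n$ be a GOE matrix. Its entries on and above the diagonal are
independent centered Gaussians with variance $2/n$ and $1/n$, respectively.
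Put $\nu=n^{-2/5}$. We use two known results. By eigenvalue rigidity
\cite[Th.~2.2]{EYY}, with probability $1-O(n^{-10})$,
\begin{equation}\label{eq:rig}
 \|W\|\le2+\nu\quad\text{and}\quad
 \#\{j\colon\lambda_j(W)\ge2-x\}\le c_1nx^{3/2}\ \text{ for all }x\ge\nu .
\end{equation}
By \cite[Th.~3.1]{EH}, with probability tending to one,
\begin{equation}\label{eq:val}
 \opt(W)\ge n(2-c_2\nu).
\end{equation}
Here $c_1$ and $c_2$ are absolute constants.

The next lemma restricts the matrices that can live near the spectral edge. A
sharper form of (a) for nearly optimal matrices is obtained in \cite{EH} by
other means. The plan of excluding small dual variables by deleting
coordinates is also taken from there.

\begin{lemma}\label{L:edge}
Let $h=o(n)$ be a positive integer. With probability tending to one,
\begin{enumerate}
\item[(a)] $\ip{2I-W}X\ge\frac1{360n}\|X\|_F^2-O(\sqrt{n\ln n})$ for all
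 feasible $X$ of \eqref{eq:MC},
\item[(b)] $\ip{2I-W}X\ge\frac9{10}\sum_i(\sqrt{X_{ii}}-1)^2-19n/h$ for all
 $X=\frac nh\Pi$ with $\Pi$ an orthogonal projector of rank $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=RR^\top$ with $R\in\R^{n\times n}$ and $R^\top R=nU$, where $U$ is
diagonal of trace one. Compare the Gaussian processes $\xi_R=\ip W{RR^\top}$
and $\zeta_R=2\ip G{RU^{1/2}}$, where $G$ has independent standard Gaussian
entries. Direct computation gives
\[
 \E(\zeta_R-\zeta_{R'})^2-\E(\xi_R-\xi_{R'})^2
 =2n\|U-U'\|_F^2+4n\|\tfrac1nR^\top R'-(UU')^{1/2}\|_F^2\ge0 .
\]
By the Sudakov--Fernique inequality \cite{AT},
$\E\sup(\xi_R+f(R))\le\E\sup(\zeta_R+f(R))$ for every compact index set and
continuous $f$. Moreover $\zeta_R\le2\sum_i\sqrt{X_{ii}q_i}$ with
$q_i=\sum_jU_{jj}G_{ij}^2$. Finally, $\sup(\xi_R+f(R))$ has Gaussian tails
about its mean with variance parameter $\sup2n\|U\|_F^2$.

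(a) We have $2\sqrt q\le\varphi(q):=1+q-\frac16\min\{(q-1)^2,1\}$. The second
and fourth moments of $q_i-1$ are $2\|U\|_F^2$ and at most $60\|U\|_F^4$. The
Paley--Zygmund inequality thus gives $\E\varphi(q_i)\le2-\|U\|_F^2/360$. Since
$\varphi$ is Lipschitz, symmetrization and contraction \cite{LT} with random
signs $s_i$ yield
\[
 \E\sup_U\sum_i\big(\varphi(q_i)-\E\varphi(q_i)\big)
 =O\Big(\E\max_j\Big|\sum_is_iG_{ij}^2\Big|\Big)=O(\sqrt{n\ln n}).
\]
Take $f=n\|U\|_F^2/360$ and apply the tail bound.

(b) Here $U$ may be fixed, with $h$ diagonal entries equal to $1/h$. Then
\[
 \zeta_R\le n+\sum_iq_i-\sum_i(\sqrt{X_{ii}}-\sqrt{q_i})^2
 \le n+\sum_iq_i+9\sum_i(\sqrt{q_i}-1)^2-f,
\]
where $f=\frac9{10}\sum_i(\sqrt{X_{ii}}-1)^2$. Since
$\E(\sqrt{q_i}-1)^2\le2/h$, the mean of $\sup(\xi_R+f)$ is at most
$2n+18n/h$. It is exceeded by $n/h$ with probability at most $e^{-n/(4h)}$.
\end{proof}

\begin{theorem}\label{T:gauss}
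With probability tending to one, the optimal slack for $C=W$ has $O(n^{2/5})$
eigenvalues below $n^{-2/5}$. Consequently, for $\eps\in(0,\frac12]$, the
algorithm of Theorem~\ref{T:maxcut} applied to $W/3$ finds a feasible pair
with gap at most $\eps$ from $\tilde O(n^{3/5})$ products, with probability
tending to one.
\end{theorem}
\begin{proof}
Put $h=\lceil c_3/\nu\rceil$ with a constant $c_3\ge1$ to be chosen. Work on
the events \eqref{eq:rig}, \eqref{eq:val} and those of Lemma~\ref{L:edge}.
Let $X^*=R^*R^{*\top}$ and $y$ be optimal. Complementarity says
$\Diag(y)R^*=WR^*$, so $\|y\|^2\le n\|W\|^2$. For $z=y-2\one$ this gives
\begin{equation}\label{eq:z}
 -\one^\top z\le c_2n\nu,\qquad
 \|z\|^2=\|y\|^2-4\one^\top y+4n=O(n\nu).
\end{equation}

We claim $\min_iy_i\ge\frac54-o(1)$. Fix $i$. Let $W'$ be the submatrix
without row and column $i$, and let $b$ be the off-diagonal part of column
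$i$. Choose, as functions of $W'$, an optimal $X'=RR^\top$ and an optimal
slack $S'=\Diag(y')-W'$ for $W'$. Deleting row and column $i$ of $X^*$ shows
\begin{equation}\label{eq:del}
 \opt(W)\le\opt(W')+2y_i-W_{ii}.
\end{equation}
Since $|y_i|\le3\sqrt n$, extending $X'$ by a diagonal entry one gives a
feasible matrix of value at least $n(2-O(\nu))$. Lemma~\ref{L:edge}(a) yields
$\|X'\|_F=O(n\sqrt\nu)$. Also $\|y'\|\le3\sqrt n$ and $\|S'\|_F\le6\sqrt n$.

The vector $b$ is independent of $W'$. By Gaussian tail bounds and a union
bound over $i$ we may assume that all entries of $W$ are
$O(\sqrt{\ln n/n})$ and that
$|b^\top Qb-\frac1n\tr Q|=O(\|Q\|_F\ln n/n)$ for $Q\in\{I,X',S'\}$. Hence
\[
 \|b\|=1+o(1),\qquad\|R^\top b\|=1+o(1),\qquad b^\top S'b\le2+o(1).
\]
Put $a=R^\top b/\|R^\top b\|$. Normalize the rows of $R+\frac12ba^\top$ and
call the result $\tilde R=R+\frac12ba^\top+E$. Row $j$ of $E$ has norm at most
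$|b_j|(|(Ra)_j|+|b_j|)=O(\sqrt{\ln n/n})$. Since $\|Ra\|^2\le\|X'\|_F$, we
also get $\|E\|_F=O(\nu^{1/4}\sqrt{\ln n})$, and so
\[
 \ip{S'}{EE^\top}\le\|y'\|\,\|E\|_F\,O(\sqrt{\ln n/n})+3\|E\|_F^2=o(1).
\]
As $S'R=0$ and $S'\succeq0$, it follows that
$\ip{W'}{\tilde R\tilde R^\top}=\opt(W')-\ip{S'}{\tilde R\tilde R^\top}
\ge\opt(W')-\frac12-o(1)$. Inserting $a^\top$ as row $i$ adds
$2b^\top\tilde Ra+W_{ii}=3+o(1)$ to the objective. Thus
$\opt(W)\ge\opt(W')+\frac52-o(1)$, and \eqref{eq:del} proves the claim. In
particular $z_i\ge-\frac45$ for all $i$.

Now suppose that $S^*$ has at least $h$ eigenvalues below $\nu$. Let $\Pi$
project onto $h$ corresponding eigenvectors and put $X=\frac nh\Pi$,
$x_i=\sqrt{X_{ii}}-1$ and $\Delta=\ip{2I-W}X$. We have
\[
 -z_iX_{ii}=-z_i-2z_ix_i-z_ix_i^2\le-z_i+20z_i^2+\tfrac{17}{20}x_i^2 .
\]
By \eqref{eq:z} and Lemma~\ref{L:edge}(b),
\[
 \Delta=\ip{S^*}X-\sum_iz_iX_{ii}\le O(n\nu)+\tfrac{17}{18}(\Delta+19n/h).
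\]
Hence $\Delta\le c_4n\nu$ with $c_4$ independent of $c_3$. On the other hand,
apply \eqref{eq:rig} with $x=(c_3/(2c_1))^{2/3}\nu$. At most $h/2$ eigenvalues
of $W$ exceed $2-x$, so $\Delta\ge n(x/2-\nu)$. This is a contradiction if
$c_3$ is large.
\end{proof}

\subsection{A Matching Lower Bound}

The lower bound rests on a standard consequence of orthogonal invariance, see
\cite{SER}. Given the answers to adaptively chosen queries, the compression of
$W$ to the orthogonal complement of the queries is again a GOE matrix with the
same entry variances.

\begin{theorem}\label{T:lower}
There is $c>0$ such that the following holds for all large $n$. Suppose that a
randomized algorithm makes at most $m$ adaptive products with $W$ and returns
a feasible $X$ that satisfies $\ip WX\ge\opt(W)-n^{3/5}$ with probability at
least $\frac12$. Then $m\ge cn^{3/5}$.
\end{theorem}
\begin{proof}
We may assume that the algorithm is deterministic and makes exactly $m<n/2$
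orthonormal queries. Let $\bar W$ be the expectation of $W$ given the answers.
Its range lies in the span of the queries and answers. Append $m$ further
orthonormal queries, determined by these answers, so that the projector $\Pi$
onto all $2m$ queries covers this span. Then $\bar W$ is also the conditional
expectation of $\Pi W\Pi$.

Consider the convex function $\phi(x)=\max\{0,x-2+(c_2+3)\nu\}^2$. The
functional $\tr\phi$ is convex, and it does not increase when off-diagonal
blocks are set to zero. Let $Q$ be the projector that deletes $2m$ uniformly
random coordinates, independently of $W$. The spectrum of $(I-\Pi)W(I-\Pi)$
has the same law as that of $QWQ$. Therefore
\[
 \E\tr\phi(\bar W)\le\E\tr\phi(\Pi W\Pi)
 \le\E\big[\tr\phi(W)-\tr\phi(QWQ)\big]\le\E\ip{\phi'(W)}{W-QWQ}.
\]
The average of $W-QWQ$ over $Q$ has norm at most $8m\|W\|/n$. By
\eqref{eq:rig}, $\E[\|W\|\tr\phi'(W)]=O(n\nu^{5/2})=O(1)$, where the
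exceptional event is negligible by Cauchy--Schwarz. Hence
$\E\tr\phi(\bar W)=O(m/n)$.

Given the answers, $\ip{W-\bar W}X$ is a centered Gaussian with variance at
most $2n$. So it is below $n\nu$ with probability tending to one. Together
with \eqref{eq:val} and Lemma~\ref{L:edge}(a) this shows that, with
probability at least $\frac13$, both $\ip{\bar W}X\ge n(2-(c_2+2)\nu)$ and
$\|X\|_F^2=O(n^2\nu)$. On this event
\[
 n\nu\le\ip{\bar W-(2-(c_2+3)\nu)I}X\le\sqrt{\tr\phi(\bar W)}\,\|X\|_F ,
\]
so $\tr\phi(\bar W)=\Omega(\nu)$. Comparing the two estimates gives
$m=\Omega(n\nu)$.
\end{proof}

\section{Conclusions}\label{S:concl}

For the Max-Cut relaxation, the number of small eigenvalues of the optimal
slack and the gap above them suffice to bound the cost of high precision. With
$k=h+1/\gamma$, a bundle of $\tilde O(k)$ vectors and $\tilde O(k^{3/2})$
matrix vector products are enough. By Theorems~\ref{T:gauss} and
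\ref{T:lower}, no algorithm that returns a primal solution can lower the
exponent $3/2$. The lower bound concerns $h$ and $1/\gamma$ of the same order.
Whether \eqref{eq:bound} is sharp for other ratios remains open.

The results are complexity bounds in exact arithmetic, and no numerical
experiments were carried out. The logarithmic factors and the polynomial work
in the subproblems are large. In particular, for Gaussian matrices only the
number of products is claimed to be optimal, not the total running time.
Solving the subproblems iteratively as in \cite{H} is the natural route to
reducing this work. It also remains to establish the gap for unweighted random
graphs and to extend Theorem~\ref{T:regret} to constraints that are not
diagonal.

\end{document}
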